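# Equality with Self-Declared Weights in Repeated Congestion Games: Tight Limits for Artificial Currency Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial currencies can steer selfish users of shared resources to the system optimum. Weight-dependent prices can also pursue equality, that is, the same average latency per unit weight for everybody. Such prices, however, reward heavy users for posing as light ones. This paper determines how much equality survives when weights are self-declared. We consider a continuum of users who minimize the long-run average of urgency times latency. Urgencies are private and i.i.d., with a common, known, continuous distribution of mean one.

First, for any number of parallel resources, we prove a lower bound on the inequality of every truthful, system-optimal mechanism whose long-run averages exist. Fixed prices interleaved with lotteries attain it. Second, we fix the ratio $\rho$ of the extreme latencies at the optimum. We show that the largest weight ratio for which some game admits perfect equality is the reciprocal of an expectile of the urgency. For urgency uniform on $[0,2]$ it equals $(1+\sqrt\rho)/2$, against $\rho$ for verifiable weights. Third, for two resources and an urgency density that is positive and continuous at the expectile, the best time-invariant schemes with $B$ states per user miss this ratio by $(c+o(1))/B^2$, with an explicit constant $c$.

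## I. Introduction

Roads, charging stations and computing clusters are shared day after day by the same users. An efficient allocation usually gives some of them a worse resource than others, and monetary tolls place that burden on the poor. An artificial currency (AC) lets users take turns instead: they earn it on slow resources and spend it on fast ones [2]–[4]. Related work rotates compliant users among routes [5] or measures the unfairness of a single allocation [6].

Pedroso, Agazzi, Heemels and Salazar [1] studied users who contribute to congestion with different weights. They distinguish *equity*, the same average latency for all, from *equality*, the same average latency per unit weight. For two resources, they design prices for each goal that approach the system optimum. They also observe that perfect equality is impossible once the ratio of the extreme weights exceeds the ratio $\rho$ of the two latencies.

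Their equality prices rely on the operator knowing each weight, and they favor light users. A heavy user therefore gains by understating her weight or by spreading her load over several accounts. It may seem that a mechanism immune to this must give all weights the same average latency. This is false, because users care about latency most when they are in a hurry. A few fast days of one's own choosing can be worth as much as many fast days assigned at random. Heavy users can thus be compensated with flexibility, and we determine exactly how far this compensation reaches.

The closest work on incentives concerns repeated allocation without money. Budgets that link many decisions elicit private values [7], and the loss due to discounting or a finite horizon is studied in [8], [9]. The objective there is welfare. Tokarski [10] shows that payments and waiting times together can screen agents under a fairness constraint. In his model the private types affect preferences, whereas a user's weight here does not. We know of no earlier bound on equality with self-declared weights.

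Several of our tools are borrowed. Deviations based on simulated private signals appear in dynamic communication games [11]. Our price differences and the monotonicity argument in Proposition 1 are standard in screening [12]. Inequality (9) is one direction of the dual representation of expectiles [13]. Our finite wallets encode promised utility, as in [8], [9]. Inverse-square losses are familiar from queueing control [14], and the squared-sine profile we use is the minimizer of Fisher information on an interval [15].

*Statement of Contributions:* For the model of Section II, the contributions are threefold. First, we find the least inequality of truthful system-optimal mechanisms, for any number of resources, and attain it with one AC. Second, we find the largest weight ratio compatible with perfect equality. Third, for two resources and a locally regular urgency density, we find the loss caused by finite wallets, including its leading constant. We also show that the gain over equity disappears if urgency has a persistent, private, continuously distributed additive component.

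*Organization:* Section II sets up the model, Section III states the results, and Section IV works out an example. Section V concludes. The main proofs are in the Appendix.

*Notation:* We write $y^+=\max(y,0)$, $\mathbf 1\{\cdot\}$ for an indicator, and $\Delta_m$ for the probability simplex in $\mathbb R^m$. All maps are measurable.

## II. Problem Statement

We use the population model of [1], with $m\ge2$ resources. A continuum of players is described through a generic player. Her weight $W$ has compact support $\mathcal W\subset(0,\infty)$, with extremes $w_{\min}$ and $w_{\max}$. The *weight ratio* is $\kappa:=w_{\max}/w_{\min}$.

On day $t=0,1,\dots$ she participates ($P_t=1$) with probability $P_{\rm go}\in(0,1)$. She has a private urgency $U_t\ge0$, with continuous c.d.f. $F$ and mean $1$. All these variables are independent, and the operator knows their distributions.

The resource she uses is $A_t\in\{1,\dots,m\}$, with $A_t=0$ on idle days. The load of resource $r$ is
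$$\mathbf w^t_r:=\mathbb E[W\mathbf 1\{A_t=r\}]/\mathbb E[W].$$
Its latency is $l_r(\mathbf w^t_r)$, where $l_r:[0,1]\to\mathbb R_{\ge0}$ is continuous and strictly increasing.

### A. Mechanisms

Each player declares a weight in $\mathcal W$ once and receives the corresponding *contract*. Whenever she participates, she sends a message and the contract assigns her a resource. The contract may use the date, her past participation and messages, and random coins. It observes neither her true weight nor her urgency.

Aggregates are deterministic and no single player affects them, so dependence on the rest of the population is covered by dependence on the date. Posted AC prices, AC auctions, quotas and lotteries are all contracts. A *mechanism* consists of a contract and a recommended strategy $\sigma_w$ for each $w\in\mathcal W$.

### B. Players' Decision Model

A strategy selects messages from private coins and the player's observations so far, including her current urgency. Her *discomfort* over $t$ days is
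$$D_t:=\frac1{P_{\rm go}t}\sum_{\tau<t}\sum_{r=1}^m \mathbb E\big[U_\tau\mathbf 1\{A_\tau=r\}\big]\,l_r(\mathbf w_r^\tau).$$
She minimizes $\limsup_t D_t$. This differs from the receding-horizon rule of [1], which models daily choices but not the choice of a contract.

### C. Efficiency and Truthfulness

Fix a system optimum (SO) $\mathbf w^\star$, that is, a minimizer of the societal cost among loads summing to $P_{\rm go}$. We assume that its latencies satisfy $0<l_1^\star<\dots<l_m^\star$, and we set $\rho:=l_m^\star/l_1^\star$.

**Definition 1.** A mechanism is *admissible* if the following hold when the population declares truthfully and follows the recommendations.

(i) *Efficiency:* $\mathbf w^t\to\mathbf w^\star$.

(ii) *Regularity:* for a player of any weight $w\in\mathcal W$, the limits
$$D(w):=\lim_t D_t,\qquad x_r(w):=\lim_t\frac1{P_{\rm go}t}\sum_{\tau<t}P(A_\tau=r)$$
exist.

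(iii) *Truthfulness:* for every $w\in\mathcal W$, every declaration and strategy give $\limsup_tD_t\ge D(w)$.

We call $\mathbf x(w)\in\Delta_m$ the *shares* of weight $w$, and $\ell(w):=\mathbf x(w)^\top\mathbf l^\star$ its *mean latency*. By (i), latencies can be replaced by $\mathbf l^\star$ in all long-run averages, which we do without further mention.

### D. Fairness and the Design Problem

Let $L_t$ be the player's average latency over the days before $t$ on which she participated, or $0$ if there are none. Following [1], the inequality is defined by $\mathrm{InEql}_t^2:=\mathrm{Var}[L_t/W]$. *Perfect equality* means $\mathrm{InEql}_t\to0$, and *perfect equity* means $\mathrm{Var}[L_t]\to0$.

**Problem 1.** Minimize $\liminf_t\mathrm{InEql}_t$ over admissible mechanisms, and determine when perfect equality is possible.

## III. Limits and Design of Truthful Policies

Let $G(z):=\mathbb E[(U-z)^+]$. For $n\in[0,1]$, the urgency carried by the most urgent fraction $n$ of days is
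$$\Lambda(n):=\int_0^nF^{-1}(1-y)\,\mathrm dy=\inf_{z\ge0}\big(zn+G(z)\big).\tag{1}$$
This function is continuous, concave and strictly increasing, with $\Lambda(0)=0$ and $\Lambda(1)=1$. A player with shares $\mathbf x$ who uses faster resources on more urgent days has discomfort
$$\Phi(\mathbf x):=l_m^\star-\sum_{r<m}(l^\star_{r+1}-l^\star_r)\,\Lambda(x_1+\dots+x_r).$$
The function $\Phi$ is continuous and convex, and $\Phi(\mathbf x)\le\mathbf x^\top\mathbf l^\star$.

### A. Lower Bound

We call a pair of a map $\mathbf x:\mathcal W\to\Delta_m$ and a number $v$ *feasible* if
$$P_{\rm go}\,\mathbb E[W\mathbf x(W)]=\mathbb E[W]\,\mathbf w^\star,\tag{2}$$
$$\Phi(\mathbf x(w))\le v\le\mathbf x(w)^\top\mathbf l^\star\qquad\forall w\in\mathcal W.\tag{3}$$

**Theorem 1.** *In every admissible mechanism, $D(w)$ equals a constant $v$, and the shares together with $v$ form a feasible pair. Moreover,*
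$$\liminf_{t\to\infty}\mathrm{InEql}_t^2\ \ge\ \min_{(\mathbf x,v)\ \text{feasible}}\mathrm{Var}\big[\mathbf x(W)^\top\mathbf l^\star/W\big],\tag{4}$$
*and the minimum is attained.*

*Proof.* See Appendix A.

**Remark 1.** The proof does not use optimality of the daily choices. It needs only that no player gains by declaring some weight and copying its behavior, on either her true or simulated urgencies. The bound therefore also applies when daily choices follow the rule of [1]. The same holds for Theorem 3(a).

### B. Design for Equality

Fix a feasible pair and a declared weight $w$, and write $\mathbf x=\mathbf x(w)$. Remove from this contract the resources with $x_r=0$ and relabel the others, which leaves $\Phi(\mathbf x)$ unchanged. Define thresholds $z_r:=F^{-1}(1-x_1-\dots-x_r)$ for $r<m$, and define prices by
$$p_r-p_{r+1}=z_r(l^\star_{r+1}-l^\star_r),\qquad\mathbf x^\top\mathbf p=0.\tag{5}$$
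By (3), there is $\alpha\in[0,1]$ with
$$\alpha\,\Phi(\mathbf x)+(1-\alpha)\,\mathbf x^\top\mathbf l^\star=v.\tag{6}$$

Each day of participation is independently a *market day* with probability $\alpha$, and a *lottery day* otherwise. On a market day, the player picks any resource she can afford and pays its price from her AC wallet $K_t\ge0$. Since $p_m\le0$, she always has an option. On a lottery day, she is assigned a resource drawn from $\mathbf x$ and pays nothing.

**Theorem 2.** *For every feasible pair $(\mathbf x,v)$ and every common initial wallet level, these contracts, with suitable recommended strategies, form an admissible mechanism. Its shares are $\mathbf x$, every player has discomfort $v$, and $L_t\to\mathbf x(W)^\top\mathbf l^\star$ in probability. In particular, the bound (4) is attained.*

*Proof.* See Appendix B.

**Remark 2.** For $m=2$ and $\alpha=1$, these are posted-price contracts as in [1]. A break-even share $n$ of the fast resource then gives discomfort $l_2^\star-(l_2^\star-l_1^\star)\Lambda(n)$, which is strictly decreasing in $n$. Prices alone are therefore truthful only if this share does not depend on the weight.

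**Remark 3.** Players are indifferent among declarations. By Theorem 1 this is unavoidable, and any positive cost of misreporting breaks the tie in favor of the truth. Also, (2), (3) and Jensen's inequality give $v\ge\Phi(\mathbf w^\star/P_{\rm go})$, the discomfort under weight-independent prices (5) without lotteries. Truthful equality thus lowers nobody's discomfort relative to those prices.

### C. The Largest Weight Ratio

Let $\gamma$ solve
$$\mathbb E[(U-\gamma)^+]=\rho\,\mathbb E[(\gamma-U)^+].\tag{7}$$
The difference of the two sides is continuous and strictly decreasing in $\gamma$, positive at $0$ and negative at $1$. Hence $\gamma$ is unique and lies in $(0,1)$. It is the expectile of $U$ at level $1/(1+\rho)$.

**Theorem 3.** *Fix $\rho>1$ and $F$.*

*(a) For any number of resources, every admissible mechanism satisfies $\gamma\,\ell(w)\le\ell(w')$ for all $w,w'\in\mathcal W$. In particular, perfect equality requires $\kappa\le1/\gamma$.*

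*(b) For every weight distribution with $\kappa\le1/\gamma$, there is a two-resource game with latency ratio $\rho$ and societal cost $\sum_r\mathbf w_rl_r(\mathbf w_r)$ in which an admissible mechanism achieves perfect equality.*

*Proof.* See Appendix C.

For urgency uniform on $[0,2]$, as in the simulations of [1], equation (7) reads $(2-\gamma)^2=\rho\gamma^2$. Hence
$$\frac1\gamma=\frac{1+\sqrt\rho}{2}.$$
With verifiable weights the corresponding limit is $\rho$, since prices alone give any mean latency in $[l_1^\star,l_2^\star]$.

**Remark 4.** Metering each account barely raises this limit if players can open several. Suppose that $W$ has a positive density on $[w_{\min},w_{\max}]$. Suppose that the only way to misstate a weight $w$ is to split it into $j$ accounts of weight $w/j\in\mathcal W$, bearing their mean latency. Running these accounts on simulated urgencies gives discomfort $\ell(w/j)$. If this is unprofitable, then (9) yields $\gamma\,\ell(w)\le\ell(w/j)$. Perfect equality then forces $j\le1/\gamma$ for every integer $j<\kappa$, so $\kappa\le1+1/\gamma$.

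### D. Finite Wallets

The wallets of Theorem 2 are unbounded. We now take $m=2$ and limit the operator's memory.

**Definition 2.** A *$B$-state contract* has at most $B$ states, visible to the player, and an arbitrary initial distribution. Each state offers a finite, time-invariant menu of options. An option is a probability distribution over pairs of a resource and a next state. The state does not change on idle days.

This covers wallets with $B$ levels, level-dependent or randomized prices, and lottery days. Let $\kappa_B$ be the supremum of $\kappa$ over the two-resource games, with the given $\rho$ and $F$, in which an admissible mechanism made of $B$-state contracts achieves perfect equality.

**Theorem 4.** *Suppose that $F$ has a density near $\gamma$ that is continuous at $\gamma$, with value $f>0$. Then, as $B\to\infty$,*
$$\kappa_B=\frac1\gamma-\frac{c+o(1)}{B^2},\qquad c=\frac{2\pi^2(\rho-1)\,F(\gamma)^2\,(1-F(\gamma))^2}{f\,\gamma^2\,\big(1+(\rho-1)F(\gamma)\big)}.\tag{8}$$
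*This expansion is achieved, from any initial wallet distribution, by wallets that hold $0,\dots,B-1$ tokens and change by at most one token per day.*

*Proof.* See Appendix D.

For urgency uniform on $[0,2]$, the constant is $c=\pi^2\sqrt\rho\,(\sqrt\rho-1)/(\sqrt\rho+1)$. In the construction, all players face the same randomized prices and the same lottery. The declared weight sets only the frequency of market days.

### E. Persistent Differences in Urgency

Like [1], we have assumed that all players share one urgency distribution. The constructions depend on this assumption.

**Proposition 1.** *Let the urgency be $U_t+Z$, where $Z\ge0$ is bounded, private, constant in time, independent of all other variables, and has a continuous c.d.f. Let recommendations depend on $(w,z)$, and require (ii) and (iii) for every such pair. Then every admissible mechanism satisfies*
$$\liminf_{t\to\infty}\mathrm{InEql}_t\ \ge\ \frac{{\mathbf w^\star}^\top\mathbf l^\star}{P_{\rm go}}\sqrt{\mathrm{Var}[1/W]},$$
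*which is the inequality under perfect equity at the SO.*

*Proof.* See Appendix E.

## IV. Numerical Results

We take from [1] the values $P_{\rm go}=0.95$, $\mathbf w^\star=[0.5596\;\;0.3904]^\top$ and $\mathbf l^\star=[1.235\;\;2.035]^\top$, with urgency uniform on $[0,2]$. Then $\rho\approx1.648$, whereas $1/\gamma\approx1.142$ and $c\approx1.57$. To solve (4) in closed form, we let $W$ equal $0.85$ or $1.15$ with equal probability.

A share $y$ of the slow resource gives $\ell=1.235+0.8y$ and $\Phi=1.235+0.8y^2$. Let $y_L$ and $y_H$ be the shares of the light and heavy players. Constraint (2) becomes $0.425y_L+0.575y_H\approx0.4109$. Along this line, the inequality decreases in $y_H$ until it vanishes at $y_H\approx0.655$. However, (3) requires $y_H^2\le y_L$, so the truthful optimum is $y_H\approx0.517$ and $y_L\approx0.267$.

| Policy | $\ell$ (light, heavy) | $D$ (light, heavy) | Inequality | Truthful |
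|---|---|---|---|---|
| Equity prices [1] | 1.564, 1.564 | 1.370, 1.370 | 0.240 | yes |
| Equality prices [1] | 1.300, 1.759 | 1.240, 1.578 | 0 | no |
| Theorem 2 | 1.449, 1.649 | 1.449, 1.449 | 0.135 | yes |

The entries are limits for unrounded prices, honest declarations and long-run optimal daily choices. Under the equality prices, a heavy player cuts her discomfort by 21% by declaring herself light. At the truthful optimum, heavy players always use the market and light players always use the lottery. No admissible mechanism has lower inequality.

## V. Conclusions

With self-declared weights and a common urgency distribution, mean latencies can differ across weights only to the extent that flexibility compensates for the difference. This yields an exact convex program for the least inequality and an expectile formula for the largest weight ratio. With two resources and a locally regular urgency density, coming within $\epsilon$ of that ratio takes $(1+o(1))\sqrt{c/\epsilon}$ wallet levels. The constructions assume long-run optimizers and a known urgency distribution. Matching constructions for the receding-horizon players of [1], and the finite-wallet law for more than two resources, remain open.

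## Appendix: Proofs of Section III

### A. Proof of Theorem 1

A player of weight $w$ can declare $w'$ and follow $\sigma_{w'}$. Neither the contract nor her discomfort depends on her true weight, so she obtains $D(w')$. By (iii), $D(w)\le D(w')$ for all $w,w'$. Thus $D$ is a constant $v$.

She can also run $\sigma_{w'}$ on a private i.i.d. sequence with law $F$ in place of her urgencies. The process $(P_t,A_t)$ then has the same law as for an honest player of weight $w'$, and it is independent of her true urgencies. Since $\mathbb E[U]=1$, her discomfort converges to $\ell(w')$. Hence $v\le\ell(w')$.

On a day of participation,
$$l^\star_{A_t}=l_m^\star-\sum_{r<m}(l_{r+1}^\star-l_r^\star)\mathbf 1\{A_t\le r\}.$$
For every $z\ge0$, we also have $U_t\mathbf 1\{A_t\le r\}\le z\mathbf 1\{A_t\le r\}+(U_t-z)^+$. Take expectations, average over time, and optimize $z$ separately for each $r$ using (1). This gives $D(w)\ge\Phi(\mathbf x(w))$, which completes (3). Equation (2) follows from (i), (ii) and bounded convergence.

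Let $N_t$ count the days of participation before $t$. Since $L_t$ is bounded and $N_t/(P_{\rm go}t)\to1$ in mean, we have $\mathbb E[L_t\mid W]\to\ell(W)$. Therefore
$$\mathrm{Var}[L_t/W]\ge\mathrm{Var}\big[\mathbb E[L_t\mid W]/W\big]\longrightarrow\mathrm{Var}[\ell(W)/W].$$

Finally, consider the pairs that satisfy (2) and satisfy (3) almost surely. They form a bounded, closed, convex subset of $L^2\times\mathbb R$, where $L^2$ refers to the law of $W$. This set is nonempty, because constant shares $\mathbf w^\star/P_{\rm go}$ are allowed. The objective is convex and continuous, so it attains its minimum. Redefining a minimizer on a null set, by copying its value at a weight where (3) holds, makes it feasible. ∎

### B. Proof of Theorem 2

Fix a contract. Set $z_0:=\infty$ and $z_m:=0$, and let $r(u)$ be the index $r$ with $z_r\le u<z_{r-1}$. Since $F$ is continuous, $r(U)$ has law $\mathbf x$ and $\mathbb E[Ul^\star_{r(U)}]=\Phi(\mathbf x)$. By (5),
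$$(ul_r^\star+p_r)-(ul^\star_{r+1}+p_{r+1})=(z_r-u)(l^\star_{r+1}-l_r^\star).$$
The thresholds are decreasing, so $r(u)$ minimizes $ul_r^\star+p_r$.

*No strategy does better than $v$.* On each market day, $U_tl^\star_{A_t}+p_{A_t}$ is at least $U_tl^\star_{r(U_t)}+p_{r(U_t)}$, which has mean $\Phi(\mathbf x)$. Total net payments never exceed $K_0$. Each lottery day costs $\mathbf x^\top\mathbf l^\star$ in expectation. By (6), every strategy under every contract has $\liminf_tD_t\ge v$.

*The recommended strategy attains $v$.* If $\alpha=0$ or the contract has one resource, the player has no choices and her resources are i.i.d. with law $\mathbf x$. Otherwise $p_m<0$. On a market day $t$, let $\tilde A_t=m$ with independent probability $(t+1)^{-1/3}$, and let $\tilde A_t=r(U_t)$ otherwise. The player takes $\tilde A_t$ if $K_t\ge p_1$, and resource $m$ if not.

Resource $m$ is the cheapest, so $K_t$ is at least the sum of $-p_{\tilde A_\tau}$ over the market days $\tau<t$. The days contribute independent bounded terms to this sum. It has mean at least $\alpha P_{\rm go}|p_m|t^{2/3}$ and variance $O(t)$. Chebyshev's inequality gives $P(K_t<p_1)\to0$.

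Thus the probability of departing from $r(U_t)$ on a market day tends to zero. Without departures, the resources used on days of participation would be i.i.d. with law $\mathbf x$. It follows that $P(A_t=r\mid W=w)\to P_{\rm go}x_r(w)$, and (2) gives $\mathbf w^t\to\mathbf w^\star$. It also follows that $D_t\to v$ and, by the law of large numbers, that $L_t\to\ell(W)$ in probability. Since $L_t/W$ is bounded, its variance converges to $\mathrm{Var}[\ell(W)/W]$. ∎

### C. Proof of Theorem 3

(a) On a day of participation,
$$(U_t-\gamma)\,l^\star_{A_t}\ \ge\ l_1^\star(U_t-\gamma)^+-l_m^\star(\gamma-U_t)^+.$$
The right side has mean zero by (7). Averaging over time gives
$$D(w)\ge\gamma\,\ell(w).\tag{9}$$
Theorem 1 gives $D(w)\le\ell(w')$, which proves the first claim. Under perfect equality, Appendix A shows that $\ell(W)/W$ is almost surely a positive constant. Hence $\gamma w_{\max}\le w_{\min}$.

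(b) Take $\mathbf l^\star=[1\;\;\rho]^\top$ and define
$$n^\circ:=1-F(\gamma),\qquad R^\circ:=\Lambda(n^\circ)=G(\gamma)+\gamma n^\circ,\qquad\ell^\circ:=\rho-(\rho-1)n^\circ.$$
Both sides of (7) are positive, so $n^\circ$ and $R^\circ$ lie in $(0,1)$. Since $\mathbb E[(\gamma-U)^+]=G(\gamma)+\gamma-1$, equation (7) is equivalent to $(\rho-1)G(\gamma)=\rho(1-\gamma)$. Therefore
$$v^\circ:=\rho-(\rho-1)R^\circ=\gamma\,\ell^\circ>1.\tag{10}$$

Set $\ell(w):=\ell^\circ w/w_{\max}$, which lies in $[v^\circ,\ell^\circ]$ because $\kappa\le1/\gamma$. The corresponding share $x_1(w)=(\rho-\ell(w))/(\rho-1)$ lies in $[n^\circ,1)$. As $\Lambda$ is increasing, $\Phi(\mathbf x(w))\le v^\circ\le\ell(w)$, so (3) holds.

Define $\mathbf w^\star$ by (2), and take
$$l_1(y)=(y/\mathbf w_1^\star)^{2\rho-1},\qquad l_2(y)=\rho\,y/\mathbf w_2^\star.\tag{11}$$
The societal cost is strictly convex, and both of its partial derivatives equal $2\rho$ at $\mathbf w^\star$. So $\mathbf w^\star$ is the unique SO, and its latencies are $1$ and $\rho$. Theorem 2 completes the proof. ∎

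### D. Proof of Theorem 4

Rescale so that $\mathbf l^\star=[1\;\;\rho]^\top$. Keep the notation of Appendix C, and set $a^\circ(u):=\mathbf 1\{u>\gamma\}$ and $s:=n^\circ(1-n^\circ)$.

Consider a $B$-state contract with state $K_t$, together with a strategy. Suppose that the long-run expected averages of $\mathbf 1\{A_t=1\}$ and of the *reward* $U_t\mathbf 1\{A_t=1\}$, per day of participation, exist. Call them $n$ and $R$. The pair of contract and strategy is *optimal* if no strategy has a lower limit of average reward above $R$. Its *loss* is
$$\mathcal E:=G(\gamma)+\gamma n-R\ge0.$$
Since $D=\rho-(\rho-1)R$ and $\ell=\rho-(\rho-1)n$, equation (7) gives
$$D=\gamma\,\ell+(\rho-1)\,\mathcal E.\tag{12}$$
The next two lemmas determine the least possible loss.

**Lemma 1.** *Uniformly over optimal pairs with at most $B$ states, $\mathcal E\ge(2\pi^2s^2/f-o(1))/B^2$.*

*Proof.* It suffices to consider a sequence of optimal pairs with $B\to\infty$ and $\mathcal E=O(B^{-2})$. Steps 1 and 2 concern a single pair.

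*Step 1: reduction to an irreducible chain.* Consider the joint law of state, urgency and chosen option, conditional on participation and averaged over the first $t$ days. The urgency has law $F$ and is independent of the state. The other two coordinates take finitely many values. Along a subsequence, this law therefore converges weakly to that of a triple $(K,U,O)$, with $U\sim F$ independent of $K$.

Let $a=a(O)$ be the probability that option $O$ gives resource 1, and let $K'$ be the next state drawn from $O$. Then $n=\mathbb E[a]$ and, by uniform integrability, $R=\mathbb E[Ua]$. Hence
$$\mathcal E=\mathbb E[(U-\gamma)(a^\circ(U)-a)]=\mathbb E\big[|U-\gamma|\,|a^\circ(U)-a|\big].\tag{13}$$

The daily changes in the law of the state telescope, so $K'$ has the same law as $K$. The conditional law of $O$ given $(K,U)$ is thus a stationary strategy that leaves the law of $K$ invariant. The support of $K$ splits into closed irreducible classes for this strategy.

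Let $g^*(k)$ be the supremum, over all strategies starting in state $k$, of the lower limit of the average reward. The player may choose any option first and continue almost optimally afterwards. So no option increases $g^*$ in expectation, and optimality gives
$$R\ge\mathbb E[g^*(K_0)]\ge\mathbb E[g^*(K)].$$
On the other hand, $R$ is the weighted mean of the average rewards of the classes. The average reward of a class is at most $g^*(k)$ for each state $k$ in it. Equality must therefore hold, and the stationary strategy is optimal from every state of every class.

We condition on a class of least loss, which does not increase (13). Let $g$ be its average reward. Write $R_k$ and $\mathcal E_k$ for the conditional reward and loss given $K=k$.

*Step 2: incentives.* By irreducibility, there is a vector $h$ that solves the Poisson equation $g+h_k=R_k+\mathbb E[h_{K'}\mid K=k]$. Let $d=d(K,O):=\mathbb E[h_{K'}-h_K\mid K,O]$. Then
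$$\mathbb E[d\mid K=k]=g-R_k.\tag{14}$$

Almost surely, $O$ maximizes $Ua+d$ among the options used with positive probability in state $K$. Suppose not, and mix the strategy equally with one that picks such a maximizer. The class stays closed and irreducible. The conditional mean of $Ua+d$ is then at least $g$ in every state, and larger in some state. Under the new invariant law $d$ has mean zero, so the average reward exceeds $g$. This contradicts Step 1.

Let $V_k(u)$ be the maximum of $ua+d$ over these options in state $k$. It is convex and piecewise linear, and its right derivative $a_k$ is nondecreasing with values in $[0,1]$. Since $F$ is continuous, on $\{K=k\}$ we have almost surely
$$a=a_k(U),\qquad d=V_k(\gamma)+\int_\gamma^Ua_k(u)\,\mathrm du-Ua_k(U).\tag{15}$$

*Step 3: states with small loss must move.* Call state $k$ *good* if $\mathcal E_k\le1/B$. By Markov's inequality, the other states have total probability $O(1/B)$.

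Take any sequence of good states as $B\to\infty$. For $u>\gamma$, monotonicity gives
$$\mathcal E_k\ge(1-a_k(u))\,\mathbb E[(U-\gamma)\mathbf 1\{\gamma<U\le u\}].$$
The last factor is positive because $f>0$, so $a_k(u)\to1$. Similarly, $a_k(u)\to0$ for $u<\gamma$. By (15) and dominated convergence, $R_k\to R^\circ$ and $d-V_k(\gamma)\to-\gamma a^\circ(U)$ in $L^1(F)$. As the sequence was arbitrary, these limits are uniform over good states.

All $R_k$ lie in $[0,1]$, so $g=\mathbb E[R_K]\to R^\circ$. Then (14) forces $V_k(\gamma)\to\gamma n^\circ$. Consequently, uniformly over good states,
$$\mathbb E\big[|d|\,\big|\,K=k\big]\to\gamma\,\mathbb E|n^\circ-a^\circ(U)|=2\gamma s.\tag{16}$$

*Step 4: a potential built from ranks.* Number the states of the class so that $h_1\le h_2\le\cdots$. Fix $\omega\in(0,\pi)$ and let $\psi(y):=\tan(\omega(y-\tfrac12))$ on $[0,1]$. This function is bounded and satisfies $\psi'=\omega(1+\psi^2)$. Define
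$$\Psi_k:=\sum_{j=1}^{k-1}\psi(\tfrac jB)(h_{j+1}-h_j),\qquad\mu_k:=\frac{\psi(\frac kB)+\psi(\frac{k-1}B)}2,\qquad\nu_k:=\frac{\psi(\frac kB)-\psi(\frac{k-1}B)}2.$$
Because $\psi$ is increasing, all states $j,k$ satisfy
$$\Psi_j-\Psi_k\ge\mu_k(h_j-h_k)+\nu_k|h_j-h_k|.$$

Apply this with $k=K$ and $j=K'$, and take expectations. The left side has mean zero. By (14) and Jensen's inequality, $\mathbb E[\mu_K(R_K-g)]\ge\mathbb E[\nu_K|d|]$. Moreover, $\nu_k=\frac{\omega}{2B}(1+\mu_k^2+o(1))$ uniformly in $k$. Keeping only the good states and using (16), we obtain
$$\mathrm{Cov}(\mu_K,R_K)\ge\frac{\omega\gamma s}{B}\big(1+\mathbb E[\mu_K^2]-o(1)\big).\tag{17}$$

*Step 5: covariance causes loss.* For every state $k$ and $|\lambda|<1$,
$$\lambda(R_k-R^\circ)-\mathcal E_k=\mathbb E\big[((1+\lambda)U-\gamma)(a_k(U)-a^\circ(U))\big].$$
The integrand can be positive only when $U$ lies between $\gamma$ and $\gamma/(1+\lambda)$, and there it is at most $|(1+\lambda)U-\gamma|$. So the expectation is at most $(f\gamma^2/2+o(1))\lambda^2$ as $\lambda\to0$, uniformly in $k$.

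Choose $\lambda=\theta(\mu_k-\mathbb E[\mu_K])/B$, where $\theta:=2\omega s/(f\gamma)$, and average over $k$. By (17) and $\mathrm{Var}[\mu_K]\le\mathbb E[\mu_K^2]$,
$$B^2\mathcal E\ \ge\ \theta\omega\gamma s\,\big(1+\mathbb E[\mu_K^2]\big)-\frac{f\gamma^2\theta^2}{2}\,\mathbb E[\mu_K^2]-o(1)\ =\ \frac{2\omega^2s^2}{f}-o(1).$$
Letting $\omega\uparrow\pi$ proves the lemma. ∎

**Lemma 2.** *There are optimal pairs with $B$ wallet levels for which $R=R^\circ$ and $B^2\mathcal E\to2\pi^2s^2/f$.*

*Proof.* *Auxiliary functions.* Since $G(0)=1>R^\circ>G(\gamma)$, there is $\underline z\in(0,\gamma)$ with $G(\underline z)=R^\circ$. For $z\ge\underline z$, define
$$b(z):=R^\circ-G(z),\qquad c_+(z):=F(z)\,b(z),\qquad c_-(z):=(1-F(z))(z-b(z)).$$
We have $0\le b(z)<z$, because $z+G(z)\ge1>R^\circ$. These functions extend continuously to $z=\infty$, with $b=c_+=R^\circ$ and $c_-=0$.

The sum $S:=c_++c_-$ is positive on the compact interval $[\underline z,\infty]$, and $S(\gamma)=2\gamma s$. Also, $c_+(z)-c_-(z)=\int_\gamma^zu\,\mathrm dF(u)$. Hence $\phi:=(c_+-c_-)/S$ is continuous, equals $-1$ at $\underline z$ and $1$ at $\infty$, and vanishes only at $\gamma$. Near $\gamma$, we have $\phi(z)\sim f\,(z-\gamma)/(2s)$.

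The loss of the threshold $z$ is $e(z):=\int_\gamma^z(u-\gamma)\,\mathrm dF(u)$, and $e(z)\sim f\,(z-\gamma)^2/2$ near $\gamma$. So $\chi:=e/\phi^2$ extends continuously to $[\underline z,\infty]$, with $\chi(\gamma)=2s^2/f$.

*The contract.* Let $J_k:=\sin^2(\pi k/B)$ for $k=0,\dots,B$. By the intermediate value theorem, there are $\zeta_1=\infty,\zeta_2,\dots,\zeta_B=\underline z$ with
$$\phi(\zeta_k)=\frac{J_k-J_{k-1}}{J_k+J_{k-1}}.$$
Only $\zeta_1$ is infinite. Let $H:=\max(1,\zeta_2,\dots,\zeta_B)$. In state $k$ the wallet holds $k-1$ tokens, and the options are as follows.

- Resource 2 earns one token with probability $b(\zeta_k)/H$. This probability is zero for $k=B$.
- Resource 1 is available for $k\ge2$. It costs one token with probability $(\zeta_k-b(\zeta_k))/H$.

*Optimality.* Consider the reward plus $H$ times the expected change of the wallet. It equals $b(\zeta_k)$ for resource 2, and $b(\zeta_k)+U_t-\zeta_k$ for resource 1. Since $b(\zeta_k)+G(\zeta_k)=R^\circ$, every strategy satisfies
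$$\mathbb E\big[U_t\mathbf 1\{A_t=1\}+H(K_{t+1}-K_t)\big]\le P_{\rm go}R^\circ.\tag{18}$$
Equality holds for the strategy that takes resource 1 exactly when $U_t>\zeta_{K_t}$. The wallet terms telescope to a bounded sum. So this threshold strategy is optimal, and $R=R^\circ$.

*Loss.* Under this strategy, the wallet is an irreducible, aperiodic birth–death chain. From state $k$ it moves up or down with probability $P_{\rm go}c_\pm(\zeta_k)/H$. Set $q_k:=(J_k+J_{k-1})/S(\zeta_k)$. Then $q_kc_+(\zeta_k)=J_k=q_{k+1}c_-(\zeta_{k+1})$, so the invariant law is proportional to $q$. Therefore
$$\mathcal E=\frac{1}{\sum_kq_k}\sum_k\frac{\chi(\zeta_k)}{S(\zeta_k)}\,\frac{(J_k-J_{k-1})^2}{J_k+J_{k-1}}.$$

The last fraction is at most $2(\sqrt{J_k}-\sqrt{J_{k-1}})^2\le2\pi^2/B^2$. If $k/B\to y\in(0,1)$, then $B^2$ times this fraction tends to $2\pi^2\cos^2(\pi y)$. In the same limit $\phi(\zeta_k)\to0$, and so $\zeta_k\to\gamma$.

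By bounded convergence, $B$ times the second sum tends to $\pi^2\chi(\gamma)/S(\gamma)$, while $B^{-1}\sum_kq_k\to1/S(\gamma)$. Hence $B^2\mathcal E\to\pi^2\chi(\gamma)=2\pi^2s^2/f$. ∎

*Upper bound on $\kappa_B$.* In an admissible mechanism, each contract and its recommendation form an optimal pair. Under perfect equality, almost all $w,w'$ satisfy
$$\frac{w'}{w}=\frac{\ell(w')}{\ell(w)}\ge\frac{D(w)}{\ell(w)}.$$
By (12), $1/\kappa\ge\gamma+(\rho-1)\inf\mathcal E/\ell$, where the infimum is over optimal pairs with at most $B$ states.

If $\mathcal E>1/B$, then $\mathcal E/\ell>1/(\rho B)$. If $\mathcal E\le1/B$, then (13) gives $|n-n^\circ|\le P(|U-\gamma|\le B^{-1/2})+B^{-1/2}$, so $\ell=\ell^\circ+o(1)$. Lemma 1 now yields
$$\frac1{\kappa_B}\ge\gamma+\frac{2\pi^2(\rho-1)s^2-o(1)}{f\,\ell^\circ B^2}.$$
Since $\ell^\circ=1+(\rho-1)F(\gamma)$, inverting gives the upper bound in (8).

*Lower bound on $\kappa_B$.* By (10) and (12), the pair of Lemma 2 has discomfort $v^\circ$, and its mean latency $\ell_B$ satisfies
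$$\frac{\ell_B}{v^\circ}=\frac1\gamma-\frac{(\rho-1)\mathcal E}{\gamma^2\ell^\circ}=\frac1\gamma-\frac{c+o(1)}{B^2}.$$
For large $B$ this exceeds $1$. Take any weight distribution with $\kappa=\ell_B/v^\circ$.

On each day of participation, a player who declared $w$ uses the contract of Lemma 2 with probability $\alpha(w):=(w-w_{\min})/(w_{\max}-w_{\min})$. Otherwise her wallet is unchanged, and a lottery gives her resource 1 with probability $R^\circ$. This is a $B$-state contract.

Inequality (18) still holds, with equality for the threshold strategy. So that strategy is optimal and gives discomfort $v^\circ$ under every declaration. The mean latency is
$$\ell(w)=v^\circ+\alpha(w)(\ell_B-v^\circ)=v^\circ w/w_{\min}.$$
Define the game by (2) and (11). For $\alpha(w)>0$ the wallet chain is irreducible and aperiodic, and for $\alpha(w)=0$ the assignments are i.i.d. Hence, from any initial wallets, $\mathbf w^t\to\mathbf w^\star$ and $L_t\to\ell(W)$ almost surely. The mechanism is admissible and achieves perfect equality. ∎

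### E. Proof of Proposition 1

A player of type $(w',z')$ can declare $w$ and run the strategy of type $(w,z)$ on the urgencies $U_t+z$. Truthfulness gives
$$D(w',z')\le D(w,z)+(z'-z)\,\ell(w,z).$$
Adding the same inequality with the types exchanged shows that $\ell(w',z')\le\ell(w,z)$ whenever $z<z'$, for all $w,w'$.

The intervals $[\inf_w\ell(w,z),\ \sup_w\ell(w,z)]$ therefore have disjoint interiors, so all but countably many are single points. Since $Z$ has no atoms, $\ell(W,Z)$ is almost surely a function of $Z$ alone. Thus $\lim_t\mathbb E[L_t\mid W]$ is a constant, and by (i) it equals ${\mathbf w^\star}^\top\mathbf l^\star/P_{\rm go}$. The variance bound of Appendix A completes the proof. ∎
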